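\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Short convergence proofs for adaptive Monte-Carlo procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An adaptive Monte Carlo estimator built from conditionally unbiased samples
  converges almost surely when the averages of the conditional variances stay
  bounded. We give a short proof of this strong law, stated by Lapeyre and
  Lelong under two further assumptions. The proof uses orthogonality and one
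  application of the Cauchy--Schwarz inequality, and needs no martingale limit
  theorem or maximal inequality. We also prove directly the companion central
  limit theorem, for parameters converging to a deterministic point at which
  the variance is continuous and near which a moment of order $2+\eta$ is
  bounded. Finally, one bounded supermartingale gives the convergence of the
  randomly truncated algorithm which tunes the parameter, under the usual
  conditions on its gains, drift and local second moments. Together, these
  results recover the theorem of Lapeyre and Lelong on Gaussian importance
  sampling for nonzero payoffs with a moment of order $4+\varepsilon$.
\end{abstract}

\section{Introduction}

Suppose that an expectation $\mu = \E(Z)$ is to be computed by simulation and
that a whole family of unbiased estimators is available. More precisely, let $X$
be a random vector in $\R^m$ and let $H : \R^d \times \R^m \to \R$ be a
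measurable function such that
\begin{equation}
  \label{rep}
  \E(H(\theta,X)) = \mu \quad\mbox{and}\quad
  v(\theta) = \Var(H(\theta,X)) < \infty
  \qquad \mbox{for all } \theta \in \R^d.
\end{equation}
Importance sampling and control variates both produce such families. One would
like to work with a parameter for which $v$ is small, and to learn it during the
simulation.

\paragraph{The adaptive estimator}

Let $(X_n)_{n \ge 1}$ be independent copies of $X$, let $\cf_n =
\sigma(X_1,\dots,X_n)$, and let $(\theta_n)_{n \ge 0}$ be an $(\cf_n)$-adapted
sequence in $\R^d$. Following Arouna~\cite{arouna}, set
\begin{equation}
  \label{xi}
  \xi_n = \frac1n \sum_{k=1}^n H(\theta_{k-1},X_k).
\end{equation}
The main theorem of Lapeyre and Lelong \cite[Theorem~2.1]{LL} states that $\xi_n
\to \mu$ a.s.\ if the averages of $v(\theta_k)$ are a.s.\ bounded, $\inf v > 0$,
and $\E(H(\theta,X)^2)$ is locally bounded. The bound on the averages may be
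random and $(\theta_n)_n$ need not converge. Our purpose is to prove this
theorem from first principles. The last two assumptions will not be needed.

\paragraph{The known proofs}

The proof in~\cite{LL} localises by stopping times and then quotes L\'epingle's
strong law for local martingales~\cite{lepingle}. Later work on adaptive
importance sampling, such as \cite{MNPR,DP}, also quotes martingale limit
theorems. When written out, the shortest martingale proofs known to us take one
of two forms (see \cite{chow} and \cite[Chapter~2]{HH}). The first combines
summation by parts, stopping, the martingale convergence theorem and Kronecker's
lemma. The second combines stopping, Doob's maximal inequality on dyadic blocks
and the Borel--Cantelli lemma.

Orthogonality alone is known to yield strong laws, see for
instance~\cite{petrov}. The classical elementary argument is Rajchman's
\cite[Theorem~5.1.2]{chung}, for uniformly bounded variances. It makes one
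estimate along the perfect squares and another for the oscillations between
them, and the latter needs more work when the variances are bounded only on
average. The recent short proofs of Curien~\cite{curien} and of Diskin and
Kireeva~\cite{DK} use symmetries of i.i.d.\ sequences which the terms
of~\eqref{xi} do not have.

\paragraph{The present proof}

Any real numbers $D_k$ with partial sums $S_n$ satisfy
\[
  S_n^2 \le 2 \sum_{k=1}^n |S_k D_k|.
\]
The right hand side is nondecreasing in $n$, so there are no oscillations to
control. If the $D_k$ are orthogonal and $\E(S_n^2) = O(n)$, its expectation is
$O(n^{3/2})$, which is enough to make it $o(n^2)$ a.s. A single indicator
function reduces the adaptive estimator to this case. This one estimate replaces
the maximal inequality, the convergence theorem, Kronecker's lemma and the
division into blocks.

The ingredients are old, and the statement itself follows from standard
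martingale theory. The inequality is the discrete form of $f(x)^2 \le 2\int_0^x
|ff'|$ for $f(0)=0$, a device familiar from Gallagher's proof of the large
sieve~\cite{gallagher}. Etemadi~\cite{etemadi} used monotonicity in place of a
maximal inequality, and strong laws are deduced from weighted series of moments
in \cite{DEL,lyons}. Our contribution is the short argument obtained by
combining these ideas, of which we know no earlier appearance.

Section~\ref{sec-limit} contains the proof of the strong law, followed by a
direct proof of the central limit theorem. Section~\ref{sec-sa} gives a short
proof of the result on truncated stochastic algorithms which \cite{LL} takes
from~\cite{lelong}. In Section~\ref{sec-gauss}, we put the three results
together in the Gaussian case.

\section{Limit theorems for the adaptive estimator}
\label{sec-limit}

\textsc{Notations}:
\begin{itemize}
  \item We write $x \cdot y$ for the scalar product, $|x|$ for the Euclidean
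    norm and $A^*$ for the transpose of $A$.
  \item We set $V_n = \sum_{k=1}^{n} v(\theta_{k-1})$, which is
    $\cf_{n-1}$-measurable, and $s_p(\theta) = \E(|H(\theta,X)|^p)$.
\end{itemize}
Since $X_k$ is independent of $\cf_{k-1}$, conditional expectations given
$\cf_{k-1}$ of nonnegative or integrable variables are computed by freezing
$X_1,\dots,X_{k-1}$ and integrating over $X_k$.

\subsection{The strong law of large numbers}

\begin{theorem}
  \label{slln}
  Assume~\eqref{rep} and let $(\theta_n)_{n \ge 0}$ be any adapted sequence in
  $\R^d$. Then $\xi_n \to \mu$ a.s.\ on the event $\{\sup_{n \ge 1} V_n/n <
  \infty\}$.
\end{theorem}

\begin{proof}
  Fix an integer $c \ge 1$ and set
  \[
    D_k = \big(H(\theta_{k-1},X_k) - \mu\big)\ind{V_k \le ck},
    \qquad S_n = \sum_{k=1}^n D_k.
  \]
  On $\{\sup_k V_k/k \le c\}$ we have $\xi_n - \mu = S_n/n$ for all $n$. As $c$
  ranges over a countable set, it suffices to show that $S_n/n \to 0$ a.s.

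  The indicator in $D_k$ is $\cf_{k-1}$-measurable, so
  \[
    \sum_{k=1}^n \E(D_k^2)
    = \E\Big(\sum_{k=1}^n v(\theta_{k-1}) \ind{V_k \le ck}\Big) \le cn.
  \]
  Indeed, the inner sum is either zero or at most $V_l \le cl$, where $l \le n$
  is the last index whose indicator equals $1$. Moreover $\E(D_k \,|\,
  \cf_{k-1}) = 0$, so the $D_k$ are orthogonal and $\E(S_n^2) \le cn$.

  Summing $S_k^2 - S_{k-1}^2 = 2S_kD_k - D_k^2$, and then applying the
  Cauchy--Schwarz inequality, we get
  \[
    S_n^2 \le T_n := 2\sum_{k=1}^n |S_kD_k|, \qquad
    \E(T_n) \le 2 \Big(\sum_{k=1}^n \E(S_k^2)\Big)^{1/2}
    \Big(\sum_{k=1}^n \E(D_k^2)\Big)^{1/2} \le 2c\,n^{3/2}.
  \]
  Thus $\sum_k T_k/k^3$ has finite expectation, and so converges a.s. Since
  $(T_k)_k$ is nondecreasing and $\sum_{k \ge n} k^{-3} \ge 1/(2n^2)$,
  \[
    \frac{S_n^2}{n^2} \le \frac{T_n}{n^2} \le 2 \sum_{k \ge n} \frac{T_k}{k^3}
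    \longrightarrow 0 \quad \mbox{a.s.} \qedhere
  \]
\end{proof}

\begin{remark}
  Theorem~\ref{slln} contains \cite[Theorem~2.1]{LL}. The variance condition is
  printed there as $\frac1n \sum_{k=0}^n v(\theta_k) < \infty$ a.s., and the
  proof there shows that the upper limit in $n$ is meant. It implies that
  $\sup_n V_n/n < \infty$ a.s. This holds in particular when $\theta_n$
  converges a.s.\ to a point at which $v$ is continuous.
\end{remark}

\subsection{The central limit theorem}

We now recover \cite[Theorem~2.3]{LL}, which is obtained there from the central
limit theorem for locally square integrable martingales. We use the classical
method of conditioning one term at a time, which goes back to Bernstein and
L\'evy (see~\cite{HH}). Here the conditional variances themselves converge to a
constant, so the method reduces to a scalar recursion. The only limit theorem we
quote is L\'evy's: convergence of characteristic functions to that of a given
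law implies convergence to that law.

\begin{theorem}
  \label{clt}
  Assume~\eqref{rep} and let $(\theta_n)_{n \ge 0}$ be an adapted sequence
  converging a.s.\ to a deterministic point $\theta_\infty$. Suppose that $v$ is
  continuous at $\theta_\infty$ and that $s_{2+\eta}$ is bounded near
  $\theta_\infty$ for some $\eta > 0$. Then $\sqrt n\,(\xi_n - \mu)$ converges
  in law to $\cn(0,v(\theta_\infty))$, where $\cn(0,0) = \delta_0$.
\end{theorem}

The moment condition holds when $s_{2+\eta}$ is finite and continuous at
$\theta_\infty$, as assumed in~\cite{LL}.

\begin{proof}
  We may take $\eta \le 1$. Choose a ball $B$ centred at $\theta_\infty$ and a
  constant $C$ such that $\E(|H(\theta,X)-\mu|^{2+\eta}) \le C$ on $B$. Then $v$
  is bounded on $B$. This time, set
  \[
    D_k = \big(H(\theta_{k-1},X_k) - \mu\big)\ind{\theta_{k-1} \in B}, \qquad
    v_k = v(\theta_{k-1})\ind{\theta_{k-1} \in B}, \qquad
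    S_n = \sum_{k=1}^n D_k.
  \]
  Almost surely only finitely many indicators vanish, so $\sqrt n\,(\xi_n-\mu) -
  S_n/\sqrt n \to 0$ a.s., and it suffices to treat $S_n/\sqrt n$. Write
  $\sigma^2 = v(\theta_\infty)$. By bounded convergence, $\varepsilon_k :=
  \E|v_k - \sigma^2| \to 0$.

  Fix $t \in \R$. Put $\lambda = t/\sqrt n$ and $\rho = 1 - \lambda^2\sigma^2/2$,
  with $n$ so large that $\rho \in [0,1]$. Given $\cf_{k-1}$, the variable $D_k$
  has mean $0$ and variance $v_k$. Since $|e^{ix} - 1 - ix + x^2/2| \le
  \min(x^2,|x|^3) \le |x|^{2+\eta}$,
  \[
    \big|\E(e^{i\lambda D_k} \,|\, \cf_{k-1}) - \rho\big|
    \le \frac{\lambda^2}{2}|v_k - \sigma^2| + C|\lambda|^{2+\eta}.
  \]
  Hence $\varphi_k = \E(e^{i\lambda S_k})$ satisfies $|\varphi_k -
  \rho\varphi_{k-1}| \le \lambda^2\varepsilon_k/2 + C|\lambda|^{2+\eta}$, with
  $\varphi_0 = 1$. Therefore
  \[
    |\varphi_n - \rho^n|
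    \le \sum_{k=1}^n \rho^{n-k}|\varphi_k - \rho\varphi_{k-1}|
    \le \frac{t^2}{2n}\sum_{k=1}^n \varepsilon_k
    + \frac{C|t|^{2+\eta}}{n^{\eta/2}} \longrightarrow 0.
  \]
  As $\rho^n \to e^{-t^2\sigma^2/2}$, the result follows.
\end{proof}

\begin{corollary}[Confidence intervals]
  \label{ci}
  Under the assumptions of Theorem~\ref{clt} with $\eta = 2$,
  \[
    \sigma_n^2 := \frac1n \sum_{k=1}^n H(\theta_{k-1},X_k)^2 - \xi_n^2
    \longrightarrow v(\theta_\infty) \quad \mbox{a.s.}
  \]
  If $v(\theta_\infty) > 0$, then $\sqrt n\,(\xi_n-\mu)/\sigma_n$, defined as
  $0$ when $\sigma_n = 0$, converges in law to $\cn(0,1)$.
\end{corollary}

\begin{proof}
  Let $B$ be a ball centred at $\theta_\infty$ on which $s_4$ is bounded. The
  function $(H(\theta,x)^2 - v(\theta) - \mu^2)\ind{\theta \in B}$
  satisfies~\eqref{rep} with mean zero and bounded variance, so
  Theorem~\ref{slln} applies to it. Since $\theta_k \in B$ eventually and
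  $v(\theta_k) \to v(\theta_\infty)$, we obtain $\frac1n\sum_{k=1}^n
  H(\theta_{k-1},X_k)^2 \to v(\theta_\infty) + \mu^2$ a.s. Theorem~\ref{slln}
  also gives $\xi_n \to \mu$ a.s., which proves the first assertion. The second
  follows from Theorem~\ref{clt} and Slutsky's lemma.
\end{proof}

\begin{remark}
  The continuity of $v$ is not listed in \cite[Corollary~2.4]{LL}, but the
  continuity of $s_{4+\eta}$ assumed there cannot replace it. Take $X$ standard
  normal, $\theta_n = 1/(n+1)$, $H(\theta,x) = x$ for $\theta \ne 0$ and $H(0,x)
  = b\,\mathrm{sign}(x)$, where $b = \|X\|_{4+\eta} > 1$. Then $s_{4+\eta}$ is
  constant, while $\sigma_n^2 \to 1 \ne b^2 = v(0)$.
\end{remark}

\section{Approximation of the optimal parameter}
\label{sec-sa}

To apply these results, one needs a sequence $(\theta_n)_n$ converging to a
minimiser of $v$. Let $U : \R^d \times \R^m \to \R^d$ be measurable, with
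$u(\theta) = \E(U(\theta,X))$ defined for all $\theta$. In applications, $u =
\nabla v$. Take deterministic gains $\gamma_n > 0$ and compact sets $(K_j)_{j
\ge 0}$ such that
\begin{equation}
  \label{gains}
  \sum_n \gamma_n = \infty, \qquad \sum_n \gamma_n^2 < \infty, \qquad
  K_j \subset \mathrm{int}\,K_{j+1}, \qquad \bigcup_j K_j = \R^d.
\end{equation}
By compactness, every bounded set lies in some $K_j$. The randomly truncated
algorithm of Chen and Zhu~\cite{CZ} starts from a fixed $\theta_0 \in K_0$ and
$\alpha_0 = 0$. It computes $\theta_{n+\frac12} = \theta_n - \gamma_{n+1}
U(\theta_n,X_{n+1})$ and sets
\begin{equation}
  \label{chen}
  (\theta_{n+1},\alpha_{n+1}) =
  \begin{cases}
    (\theta_{n+\frac12},\,\alpha_n)
    & \mbox{if } \theta_{n+\frac12} \in K_{\alpha_n},\\
    (\theta_0,\,\alpha_n+1) & \mbox{otherwise (a reset).}
  \end{cases}
\end{equation}

The next theorem is due to Lelong \cite[Theorem~1]{lelong} and is quoted as
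\cite[Theorem~3.1]{LL}. Lelong derives it from a more general pathwise result,
treating stability and convergence separately. We obtain both from one
supermartingale, in the manner of Robbins and Siegmund~\cite{RS}, by capping the
squared distance to the target and adding a term which pays for the first
resets. Concave modifications of a Lyapunov function, and projections which do
not increase it, appear in \cite[Condition~2.1 and Remark~2.2]{AV}. A capped
distance also appears in~\cite{NNNM}. We use Doob's theorem that a nonnegative
supermartingale converges a.s.

\begin{theorem}
  \label{sa}
  Suppose that~\eqref{gains} holds and that
  \begin{itemize}
    \item[\bf(A1)] $u$ is continuous and there is a point $\ts$ such that
      $u(\theta)\cdot(\theta-\ts) > 0$ for all $\theta \ne \ts$;
    \item[\bf(A2)] $\theta \mapsto \E(|U(\theta,X)|^2)$ is bounded on bounded
      sets.
  \end{itemize}
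  Then, almost surely, $\theta_n \to \ts$ and there are finitely many resets.
\end{theorem}

\begin{proof}
  Translate so that $\ts = 0$, and choose $J$ with $\{|\theta| \le |\theta_0|\}
  \subset K_J$. For an integer $R \ge 1$, put $C_R = \sup_{|\theta| \le R}
  \E(|U(\theta,X)|^2)$ and
  \[
    L(\theta,\alpha) = \min(|\theta|^2,R^2) + |\theta_0|^2 (J-\alpha)_+,
    \qquad L_n = L(\theta_n,\alpha_n).
  \]
  A reset never increases $L$. If $\alpha_n < J$, the second term drops by
  $|\theta_0|^2$ and the first is at most $|\theta_0|^2$ after the reset. If
  $\alpha_n \ge J$, a reset requires $|\theta_{n+\frac12}| > |\theta_0|$. Thus
  $L_{n+1} \le L(\theta_{n+\frac12},\alpha_n)$ in all cases. Bound
  $\min(|\theta_{n+\frac12}|^2,R^2)$ by $R^2$ when $|\theta_n| \ge R$, and by
  $|\theta_{n+\frac12}|^2$ otherwise. Expanding this square gives
  \begin{equation}
    \label{drift}
    \E(L_{n+1} \,|\, \cf_n) \le L_n
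    - 2\gamma_{n+1}\, u(\theta_n)\cdot\theta_n\, \ind{|\theta_n| < R}
    + C_R\gamma_{n+1}^2.
  \end{equation}
  So $L_n + C_R\sum_{k>n}\gamma_k^2$ is a bounded nonnegative supermartingale.
  Since $(J-\alpha_n)_+$ is nonincreasing, $\min(|\theta_n|,R)$ converges a.s.
  Summing the expectations in~\eqref{drift}, and using (A2) for the second term
  below, we also get
  \begin{equation}
    \label{series}
    \sum_n \Big(\gamma_{n+1}\, u(\theta_n)\cdot\theta_n
    + |\theta_{n+\frac12}-\theta_n|^2\Big)\ind{|\theta_n| < R} < \infty
    \quad \mbox{a.s.}
  \end{equation}

  Fix an outcome for which these two conclusions hold for every $R$. Then
  $|\theta_n|$ has a limit $\ell \in [0,\infty]$. This limit is finite, because
  $(\theta_n)_n$ either returns to $\theta_0$ infinitely often or stays in one
  of the sets $K_j$. We may therefore take $R > \sup_n|\theta_n|$
  in~\eqref{series}. If $\ell > 0$, then by (A1) the terms
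  $u(\theta_n)\cdot\theta_n$ eventually exceed a positive constant, which
  contradicts $\sum_n\gamma_n = \infty$. Hence $\theta_n \to 0$.
  By~\eqref{series}, $\theta_{n+\frac12} \to 0$ as well. All the points
  $\theta_{n+\frac12}$ thus lie in some $K_j$, and then $\alpha_n \le j$ for all
  $n$.
\end{proof}

\section{Application to Gaussian importance sampling}
\label{sec-gauss}

\subsection{The estimators}

Let $X = G$ be a standard normal vector in $\R^m$, let $\phi : \R^m \to \R$ be
measurable, and let $A$ be an $m \times d$ matrix. To compute $\mu =
\E(\phi(G))$, put $w_\theta(x) = e^{-A\theta\cdot x + |A\theta|^2/2}$ and
\begin{gather*}
  H(\theta,x) = (\phi\, w_\theta)(x+A\theta)
  = \phi(x+A\theta)\, e^{-A\theta\cdot x - |A\theta|^2/2},\\
  U^1(\theta,x) = A^*(A\theta-x)\,\phi(x)^2 w_\theta(x), \qquad
  U^2(\theta,x) = -A^*x\, H(\theta,x)^2.
\end{gather*}
Either $U^1$ or $U^2$ may be used in~\eqref{chen}. For gains $\gamma_n =
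\gamma/(n+1)^a$ with $\gamma > 0$ and $\frac12 < a < 1$, and for $\tau > 0$,
Lapeyre and Lelong also consider the moving averages
\begin{equation}
  \label{average}
  \hat\theta_n = \frac{\gamma_p}{\tau}
  \sum_{i=p}^{p+\lfloor\tau/\gamma_p\rfloor}\theta_i,
  \qquad p = \max\{k \ge 1 : k + \tau/\gamma_k \le n\}.
\end{equation}
We set $\hat\theta_n = \theta_0$ for the finitely many $n$ for which $p$ is not
defined. This choice affects none of the limits below.

\subsection{Convergence of the estimators}

The following statement is \cite[Theorem~5.1]{LL}. Its first two assumptions are
implicit there, and without them $v$ cannot have a unique minimiser. The
convexity computation in the proof is that of \cite[Proposition~4.1]{LL}.

\begin{theorem}
  \label{gauss}
  Suppose that $A$ has rank $d$, that $\P(\phi(G) \ne 0) > 0$, and that
  $\E(|\phi(G)|^{4+\varepsilon}) < \infty$ for some $\varepsilon > 0$. Then $v$
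  has a unique minimiser $\ts$. Under~\eqref{gains}, the sequence defined
  by~\eqref{chen} with $U = U^1$ or $U = U^2$ satisfies
  \[
    \theta_n \to \ts \mbox{ a.s.}, \qquad \xi_n \to \mu \mbox{ a.s.}, \qquad
    \sqrt n\,(\xi_n-\mu) \xrightarrow{law} \cn(0,v(\ts)).
  \]
  In the setting of~\eqref{average}, the same holds for $(\hat\theta_n)_n$ and
  the estimator~\eqref{xi} built from it.
\end{theorem}

\begin{proof}
  Translating the Gaussian density gives $\E(g(G+A\theta)) =
  \E(g(G)/w_\theta(G))$. Moreover, $U^2(\theta,x) =
  U^1(\theta,x+A\theta)\,w_\theta(x+A\theta)$. Omitting the arguments $\theta$
  and $G$, we deduce
  \[
    \E(H) = \mu, \quad \E(|H|^q) = \E(|\phi|^q w^{q-1}), \quad
    \E(U^2) = \E(U^1), \quad \E(|U^2|^2) = \E(|U^1|^2 w).
  \]
  For $\theta$ in a bounded set and $1 \le q \le 4$, the integrands on the right
  hand sides are bounded by $C(1+\phi(G)^4)e^{C|G|}$ for some constant $C$. So
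  are $|U^1|^2$ and the first two derivatives of $\phi^2 w$ in $\theta$. This
  bound is integrable by H\"older's inequality. Hence \eqref{rep} holds, $s_4$
  is locally bounded, and both $U^1$ and $U^2$ satisfy (A2). Furthermore, $v =
  \E(\phi^2w) - \mu^2$ is of class $C^2$, with $\nabla v = \E(U^1) = \E(U^2)$
  and
  \[
    \nabla^2 v
    = A^*\,\E\Big(\phi^2 w\,\big(I + (A\theta-G)(A\theta-G)^*\big)\Big)A
    \ge \E(H^2)\,A^*A \ge (\E|\phi|)^2\, A^*A,
  \]
  where we used $\E|H| = \E|\phi|$. So $v$ is strongly convex, it has a unique
  minimiser $\ts$, and (A1) holds. Theorem~\ref{sa} gives $\theta_n \to \ts$
  a.s.

  In~\eqref{average}, all indices are at most $n$, the first one tends to
  infinity, and the total weight tends to $1$. Thus $(\hat\theta_n)_n$ is
  adapted and also converges a.s.\ to $\ts$. Theorems~\ref{slln} and~\ref{clt}
  now apply to both sequences.
\end{proof}

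\begin{remark}
  Because of a sign in an exponent, the function $U^2$ printed in~\cite{LL} is
  ours multiplied by $e^{2|A\theta|^2}$. A positive continuous factor depending
  only on $\theta$ preserves (A1) and (A2), so Theorem~\ref{gauss} holds for
  that version too.
\end{remark}

\section{Conclusion}

When the conditional variances are bounded on average, the adaptive strong law
follows from one estimate on a nondecreasing majorant of $S_n^2$. This estimate
is crude: it does not reach the weaker condition $\sum_k v(\theta_{k-1})/k^2 <
\infty$ that martingale theory allows. It does cover the full hypothesis
of~\cite{LL}. With a recursion for characteristic functions and one bounded
supermartingale, it also gives the convergence and asymptotic normality of the
Gaussian procedure under the assumptions of Theorem~\ref{gauss}.

\begin{thebibliography}{99}

\bibitem{AV} C.~Andrieu and M.~Vihola. Markovian stochastic approximation with
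  expanding projections. \emph{Bernoulli}, 20:545--585, 2014.

\bibitem{arouna} B.~Arouna. Adaptative Monte Carlo method, a variance reduction
  technique. \emph{Monte Carlo Methods Appl.}, 10:1--24, 2004.

\bibitem{CZ} H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with
  randomly varying truncations. \emph{Sci. Sinica Ser. A}, 29:914--926, 1986.

\bibitem{chow} Y.~S. Chow. A martingale inequality and the law of large numbers.
  \emph{Proc. Amer. Math. Soc.}, 11:107--111, 1960.

\bibitem{chung} K.~L. Chung. \emph{A Course in Probability Theory}. Academic
  Press, second edition, 1974.

\bibitem{curien} N.~Curien. Yet another proof of the strong law of large
  numbers. \emph{Amer. Math. Monthly}, 129:972--974, 2022.

\bibitem{DEL} H.~Davenport, P.~Erd\H{o}s and W.~J. LeVeque. On Weyl's criterion
  for uniform distribution. \emph{Michigan Math. J.}, 10:311--314, 1963.

\bibitem{DP} B.~Delyon and F.~Portier. Asymptotic optimality of adaptive
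  importance sampling. arXiv:1806.00989, 2018.

\bibitem{DK} S.~Diskin and A.~Kireeva. On shared responsibility, fish, and the
  strong law of large numbers. arXiv:2611.15294, 2026.

\bibitem{etemadi} N.~Etemadi. An elementary proof of the strong law of large
  numbers. \emph{Z. Wahrsch. Verw. Gebiete}, 55:119--122, 1981.

\bibitem{gallagher} P.~X. Gallagher. The large sieve. \emph{Mathematika},
  14:14--20, 1967.

\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its
  Application}. Academic Press, 1980.

\bibitem{LL} B.~Lapeyre and J.~Lelong. A framework for adaptive Monte-Carlo
  procedures. arXiv:1001.3551, 2010.

\bibitem{lelong} J.~Lelong. Almost sure convergence of randomly truncated
  stochastic algorithms under verifiable conditions. \emph{Statist. Probab.
  Lett.}, 78:2632--2636, 2008. arXiv:0706.0841.

\bibitem{lepingle} D.~L\'epingle. Sur le comportement asymptotique des
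  martingales locales. In \emph{S\'eminaire de Probabilit\'es XII}, Lecture
  Notes in Math. 649, Springer, 1978.

\bibitem{lyons} R.~Lyons. Strong laws of large numbers for weakly correlated
  random variables. \emph{Michigan Math. J.}, 35:353--359, 1988.

\bibitem{MNPR} B.~Miasojedow, W.~Niemiro, J.~Palczewski and W.~Rejchel. Adaptive
  Monte Carlo maximum likelihood. arXiv:1412.6370, 2014.

\bibitem{NNNM} H.~H. Nguyen, Q.~D.~T. Nguyen, D.~A. Nguyen and S.~T. Maguluri.
  Almost sure convergence of stochastic approximation: an interplay of noise and
  step size. arXiv:2602.10580, 2026.

\bibitem{petrov} V.~V. Petrov. A strong law of large numbers for orthogonal
  random variables. \emph{Zap. Nauchn. Sem. LOMI}, 72:103--106, 1977.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative
  almost supermartingales and some applications. In \emph{Optimizing Methods in
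  Statistics}, pages 233--257. Academic Press, 1971.

\end{thebibliography}

\end{document}
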